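# Identifying Multiple Leaks in Looped Water Pipe Networks from a Single Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider detecting, counting and locating an unknown number of leaks in a pipe network of arbitrary topology, using only the pressure at the valve that generates a transient wave. The frequency-domain water hammer model is used with all multiple reflections retained. We first prove that if the pipes have distinct positive friction rates, this single response, on any frequency band, determines every leak and even the network itself. With no condition on friction, it still separates almost every configuration of leaks inside the pipes from all others, in almost every known network. For distinct friction rates, we then show that $2P+1$ generic frequencies suffice for $P$ unknowns. The inversion is Lipschitz stable at leaks inside the pipes, even when their number is overestimated. This gives a test which needs no leak-free baseline, controls the false alarm probability for every noise covariance, and has the optimal order of accuracy. It resolves two nearby leaks at a separation proportional to the noise level, whereas the linearized leak model allows only its square root.

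**Index Terms**—Leak detection, pipe networks, identifiability, hypothesis test, multiple scattering.

## I. Introduction

Buried water mains offer few access points, so a leak detection method should need as few sensors as possible. A pressure wave launched at one valve visits the whole network and returns to that valve. However, echoes from different branches and loops overlap, and it is not clear that the leaks can be recovered from their sum.

Most related work does not address this question. Inverse transient analysis [2] fits leak parameters to network data without a uniqueness guarantee. For a single pipe, location estimators are given in [3], [4], the latter using a linearized model for multiple leaks. Yang, McKay and Wang [1] developed hypothesis tests for one leak in one pipe, under noise of unknown covariance and with a computed leak-free baseline. They left multiple leaks and more complex configurations open. In networks, factorized wave models [5], [6] locate a leak from measurements on boundary pipes. Uniqueness theorems for the coefficients on a tree use all ends but one [7], [8], and there are results for stars observed from one port [9] and for a graph with one cycle [10].

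The closest mathematical results recover a lossless graph from spectral or scattering data within a class of graphs with rationally independent edge lengths [11]–[13]. They do not settle the leak problem. Leaks are dissipative, and a rival explanation of the data may place any number of them at arbitrary positions. Without independence, different graphs can share a response [14].

In this work we show that one sensor suffices. Theorem 1 covers every finite leak configuration in every network with distinct positive friction rates, and does not assume that the network is known. Theorem 2 removes the friction condition for known networks. It requires the true configuration to be generic, but allows any rival configuration inside the pipes. Theorem 3 gives stability from finitely many frequencies, and Theorem 4 gives the resulting test. To our knowledge, these are the first single-sensor guarantees for multiple leaks in networks with arbitrary loops.

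The basic idea is that friction gives each pipe its own dispersion law. The propagation factors of different pipes then behave as independent variables. Setting those outside a chosen path to zero shows that the measured response determines the response of that path alone, with every other pipe made infinitely long. The path is then recovered by classical layer peeling [15]. Without the friction condition, we first force the variables to separate by comparing the extreme monomials of two secular polynomials, objects studied for lossless graphs in [16]. The passage to finitely many frequencies follows an idea of Sontag [17].

## II. System Model

A network is a finite connected graph whose edges are pipes. Cycles and parallel pipes are allowed, but no pipe has both ends at the same node. Some nodes of degree one may be reservoirs. The valve and the sensor are at one node $o$, which is not a reservoir.

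Pipe $e$ has travel time $\tau_e>0$, admittance $y_e=gA_e/a_e>0$ and friction rate $\rho_e\ge0$. Here $g$ is gravitational acceleration, $A_e$ is the area and $a_e$ is the wave speed. The friction rate is the Darcy–Weisbach factor times the steady flow speed, divided by the diameter. Measuring position $t$ by travel time and writing $p=\mathrm iw$ for angular frequency $w$, the head and discharge oscillations satisfy [1], [18]

$$
\partial_t q=-y_e\,p\,h,\qquad \partial_t h=-\zeta_e\,q,\qquad \zeta_e=\frac{p+\rho_e}{y_e}. \tag{1}
$$

The head is continuous and vanishes at reservoirs. Discharge is conserved, except that a leak at $\phi$ removes $\gamma h(\phi)$. The conductance $\gamma>0$ is proportional to the leak area, and we call it the leak size. A leak configuration is a measure $\nu=\sum_{i=1}^r\gamma_i\delta_{\phi_i}$, with no leak at a reservoir.

Let $u$ be the head produced by a unit discharge at $o$. The *response* is

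$$H(p)=u(o).$$

No small-leak approximation is made. A *band* is a nonempty open interval of positive frequencies. Formulas for $H$ are provided in Appendix A.

After division by the known valve discharge, the primary data at frequencies $w_1,\dots,w_J$ are

$$
\mathbf z_0=\mathbf h+\mathbf n_0,\qquad \mathbf h=[H(\mathrm iw_1),\dots,H(\mathrm iw_J)]^T .
$$

We also have $K\ge J$ noise-only secondary samples $\mathbf z_1,\dots,\mathbf z_K$. All noise vectors are independent and $CN(\mathbf 0,\mathbf C)$, with $\mathbf C$ positive definite and unknown. The noise level is $\sigma=\|\mathbf C\|^{1/2}$.

## III. Identifiability from a Single Sensor

### A. Distinct friction rates

**Assumption 1.** The friction rates $\rho_e$ are positive and pairwise distinct.

For the single pipe of [1], this only says that there is friction.

**Theorem 1 (Uniqueness of the network and its leaks).** *Consider two networks satisfying Assumption 1, each with finitely many leaks. If their responses agree on a band, then they are isomorphic. The isomorphism preserves the sensor node, the reservoirs, all parameters $(\tau_e,y_e,\rho_e)$, and the location and size of every leak.*

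**Proof:** See Appendix B-2.

The lengths may be commensurate, and the leaks may be arbitrarily numerous, large or close together. A leak across which the friction rate changes is covered by treating it as a node of degree two.

Some asymmetry is necessary. A leak can be exchanged between two identical branches, or reflected in a pipe whose ends share a node, without changing $H$.

### B. Arbitrary friction

Assumption 1 fails for lossless networks. The next result shows that single-sensor identifiability does not depend on it. The pieces into which the leaks cut the pipes are called *segments*.

**Theorem 2 (Uniqueness for arbitrary friction).** *Let the network be known, with arbitrary rates $\rho_e\ge0$, and let the leaks of $\nu$ lie in the interiors of pipes. Suppose that:*

1. *at each node $v$ other than a reservoir, $\sum_{e\ni v}\pm y_e\ne0$ for every choice of signs;*
2. *no leak on a pipe $e$ has size $2y_e$;*
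3. *the travel times of the segments are linearly independent over $\mathbb Q$.*

*Then no other finite configuration of leaks in the interiors of pipes has the same response on a band.*

**Proof:** See Appendix B-3.

The three conditions hold for almost every choice of travel times, admittances, leak locations and leak sizes.

## IV. Leak Detection with Finitely Many Frequencies

### A. Stability

We now fix the graph, the reservoirs and $o$, but allow any $n_\theta\ge0$ of the pipe parameters to be unknown. They form a vector $\theta$ in a compact set $\Theta$, on which Assumption 1 holds and the ordering of the friction rates is constant.

Leak locations are recorded as fractions of pipe lengths, so they lie on a fixed graph with unit edges. We remove a short end piece at each reservoir, where leaks become invisible, leaving a compact set $\mathcal X$.

A *state* is a pair $\psi=(\theta,\nu)$. Let $\mathcal S_k$ be the set of states with at most $k$ leaks in $\mathcal X$ and total size at most a fixed bound. It is compact for the distance

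$$
\operatorname{dist}(\psi,\psi')=\|\theta-\theta'\|+\sup\Big\{\int\chi\,d(\nu-\nu'):\ |\chi|\le1,\ \operatorname{Lip}\chi\le1\Big\}.
$$

The number of unknowns is $P=n_\theta+2k$.

**Theorem 3 (Lipschitz stability).** *Let $I$ be a band and $J\ge2P+1$. For almost every $(w_1,\dots,w_J)\in I^J$, the following hold.*

1. *The map $\psi\mapsto\mathbf h(\psi)$ is injective on $\mathcal S_k$.*
2. *Let $\mathcal K\subset\mathcal S_k$ be a compact set of states having exactly $r$ leaks, none at a node, where $0\le r\le k$. There is $c>0$ such that*

$$
\|\mathbf h(\psi')-\mathbf h(\psi)\|\ge c\operatorname{dist}(\psi',\psi)\qquad\text{for all }\psi\in\mathcal K,\ \psi'\in\mathcal S_k. \tag{2}
$$

**Proof:** See Appendix B-4.

For a known network, $4k+1$ frequencies thus suffice, however many pipes it has. In (2), the rival $\psi'$ may add leaks, split true leaks and change the pipe parameters simultaneously.

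### B. Test procedure

Let $\mathbf S=\sum_{i=1}^K\mathbf z_i\mathbf z_i^H$ and

$$
T(\psi)=(\mathbf z_0-\mathbf h(\psi))^H\mathbf S^{-1}(\mathbf z_0-\mathbf h(\psi)).
$$

At the true state, $T$ is distributed as $G_J/G_{K-J+1}$ for every $\mathbf C$, where the $G_m$ are independent unit-scale gamma variables of shape $m$ [19]. We report the fewest leaks compatible with the data, following the principle of one-sided inference [20].

**Algorithm 1 (Network leak detection)**

1. For a prescribed false alarm probability $\eta$, let $\alpha$ be the $(1-\eta)$-quantile of $G_J/G_{K-J+1}$.
2. Form $\mathcal C=\{\psi\in\mathcal S_k:T(\psi)\le\alpha\}$.
3. Let $\hat r$ be the smallest number of leaks of a state in $\mathcal C$, with $\hat r=k+1$ if $\mathcal C$ is empty.
4. Declare leakage if $\hat r\ge1$. If $\hat r\le k$, estimate the state by minimizing $T$ over $\mathcal S_{\hat r}$.

**Theorem 4 (False alarm and detection guarantees).** *Choose the frequencies as in Theorem 3, and let the true state $\psi\in\mathcal S_k$ have $r$ leaks. For every $\mathbf C$,*

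$$\mathbb P[\psi\in\mathcal C]=1-\eta,\qquad \mathbb P[\hat r>r]\le\eta .$$

*Fix $\beta\in(0,1-\eta)$. Each conclusion below holds with probability at least $1-\eta-\beta$, with constants independent of $\mathbf C$.*

1. *Detection: there is $\kappa$, independent of $\psi$, such that $\hat r\ge1$ whenever the total leak size exceeds $\kappa\sigma$.*
2. *Counting: $\hat r=r$ whenever $\sigma$ is below a positive threshold depending on $\psi$.*
3. *Location: if no leak is at a node, every state in $\mathcal C$ is within distance $\kappa(\psi)\sigma$ of $\psi$.*
4. *Resolution: let $\psi_*$ have $r_*<k$ leaks, none at a node. There are a neighborhood $\mathcal U$ of $\psi_*$ and a constant $\kappa_*$ such that $\hat r>r_*$ whenever $\psi\in\mathcal U$ and $\operatorname{dist}(\psi,\mathcal S_{r_*})>\kappa_*\sigma$.*

**Proof:** See Appendix B-5.

By part 1, leaks cannot mask one another or be explained away by the unknown pipe parameters.

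### C. Optimality and comparison with the linearized model

Split one leak of $\psi_*$ into two leaks of fixed sizes $\gamma_1,\gamma_2$, a travel time $\Delta$ apart, preserving the total size and centroid. The new state is at distance of order $\Delta$ from $\mathcal S_{r_*}$. Indeed, any configuration with $r_*$ leaks misses the radius-$\Delta/2$ neighborhood of one of its leaks, and a tent function there gives the lower bound. Theorem 4 therefore detects the split once $\Delta$ exceeds a constant times $\sigma$.

This is due to the interaction between the two leaks. The calculation in Appendix B-4 gives

$$
H_{\rm split}-H_{\rm merged}=-\gamma_1\gamma_2\,\Delta\,\zeta_e\,u(\phi)^2+o(\Delta). \tag{3}
$$

This term is absent from the linearized model $H_0-\sum_i\gamma_i u_0(\phi_i)^2$, where $H_0$ and $u_0$ refer to the leak-free network.

**Proposition 1.** *Let the network be known, $\mathbf C=\sigma^2\mathbf I$ and $\sigma\to0$. For every test, the sum of the two error probabilities has lower limit at least one in each of these problems:*

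- *no leak against a leak of size $o(\sigma)$;*
- *an interior leak against its displacement by $o(\sigma)$;*
- *an interior leak against its split with $\Delta=o(\sigma)$.*

*In the linearized model, the last conclusion holds for all $\Delta=o(\sqrt\sigma)$.*

**Proof:** See Appendix B-5.

The orders in Theorem 4 are therefore optimal. The square-root law for linear superpositions is well known [21]. That multiple scattering can improve resolution has been argued in other settings [22].

## V. Discussion

This paper has shown that, within the model (1), loops and multiple leaks do not make additional sensors necessary. Under Assumption 1, a leak-free baseline is not necessary either.

The results establish what information the data contain, and several limitations remain. The constant in (2) is not explicit. It may be very small for remote leaks, narrow bands or nearly equal friction rates, and the gain in (3) is weak for small leaks. Algorithm 1 requires global minimization of a nonconvex function. We have not proved Lipschitz stability under the hypotheses of Theorem 2, nor treated continuously distributed leakage. Numerical and field studies are needed to determine how far one sensor can reach in practice.

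## Appendix A. Network Signal Model Description

### 1. Variational form

Among continuous functions with square-integrable derivative that vanish at reservoirs, $u$ solves

$$
B(u,\chi):=\sum_e\int_e\big(\zeta_e^{-1}u'\chi'+y_ep\,u\chi\big)\,dt+\int u\chi\,d\nu=\chi(o)\quad\text{for all }\chi .
$$

Suppose all $\rho_e>0$ and $p=\mathrm iw$ with $w>0$. For positive constants $c_1,c_2,c_3$,

$$\operatorname{Re}B(u,\bar u)\ge c_1\|u'\|_2^2,\qquad \operatorname{Im}B(u,\bar u)\ge c_2\|u\|_2^2-c_3\|u'\|_2^2 .$$

Hence $B$ is coercive and the solution is unique.

After rescaling the pipes to unit length, $B$ depends continuously in norm on the state, because the Sobolev unit ball is bounded and equicontinuous. Thus $u$ depends continuously on the state in the uniform norm.

For two configurations in one network, testing each equation with the other solution gives

$$
H_{\tilde\nu}-H_\nu=\int u_{\tilde\nu}\,u_\nu\,d(\nu-\tilde\nu). \tag{4}
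$$

In particular, the derivative of $H$ with respect to the leak size at $\phi$ is $-u(\phi)^2$.

### 2. Nodal form

Call the nodes and leak locations *vertices*. Further vertices of leak size zero may be inserted without changing $H$. For a segment $d$ with travel time $t_d$, put

$$
\mu_d=\sqrt{p(p+\rho_d)},\qquad Y_d=\mu_d/\zeta_d,\qquad x_d=e^{-\mu_dt_d}.
$$

Let $\mathbf e_v$ be the coordinate vectors of the non-reservoir vertices, with $\mathbf e_v=\mathbf 0$ at reservoirs. For $d=vv'$ put $\mathbf a_d^\pm=\mathbf e_v\pm\mathbf e_{v'}$. Solving (1) on each segment gives $H=[\mathbf A^{-1}]_{oo}$, where

$$
\mathbf A=\operatorname{diag}(\gamma_v)+\sum_d\frac{Y_d}{2}\left[\frac{1-x_d}{1+x_d}\,\mathbf a_d^+(\mathbf a_d^+)^T+\frac{1+x_d}{1-x_d}\,\mathbf a_d^-(\mathbf a_d^-)^T\right]. \tag{5}
$$

The entries are even in each $\mu_d$, so $H$ is meromorphic in $p$. Equality on a band therefore implies equality for large real $p$. With positive friction, $H(\mathrm iw)$ and the vertex heads are real analytic in $w$ and in the parameters.

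As a rational function of the variables $x_d$, $H$ is regular at the origin. Setting $x_d=0$ replaces segment $d$ by a shunt admittance $Y_d$ at each of its ends.

### 3. Chains

Take a simple path with vertices $v_0=o,v_1,\dots,v_s$ and segments numbered $1,\dots,s$. Set every variable off the path to zero. We call the result a *chain*. Define

$$
\ell_i=\gamma_{v_i}+\sum_f Y_f,
$$

where $f$ runs over the segments at $v_i$ other than the incoming one, and over all segments at $o$ when $i=0$. At a reservoir put $\ell_s=\infty$.

Eliminating vertices from the far end shows that the chain response is $1/W_0$, where $W_s=\ell_s$ and

$$
W_{i-1}=\ell_{i-1}-\frac{2Y_iR_ix_i^2}{1+R_ix_i^2},\qquad R_i=\frac{Y_i-W_i}{Y_i+W_i}. \tag{6}
$$

Here $R_s=-1$ at a reservoir. The value of $W_i$ at the origin is $\ell_i$.

Every pipe lies on a simple path of whole pipes starting at $o$: take a shortest path to its nearer end and append the pipe. The same construction works for segments.

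## Appendix B. Technical Proofs

### 1. Preliminary lemmas

Let $\mathcal R$ be the finite set of friction rates in the networks being compared, and write $\mu(\rho)=\sqrt{p(p+\rho)}$. Let $\mathbb K$ be the field generated over $\mathbb R$ by $p$ and these functions, for large real $p$. For $\lambda\in\mathbb R^{\mathcal R}$ define

$$X^\lambda=\exp\Big(-\sum_\rho\lambda_\rho\,\mu(\rho)\Big).$$

The *symbol* $\lambda_d$ of a segment has $t_d$ in the coordinate of its friction rate and zero elsewhere. Thus $x_d=X^{\lambda_d}$. The first lemma is classical.

**Lemma 1.** *(a) The products of distinct $\mu(\rho)$ with $\rho>0$, including the empty product, are linearly independent over $\mathbb R(p)$. (b) The functions $X^\lambda$ are linearly independent over $\mathbb K$.*

**Proof:** Continuation around $p=-\rho$ changes the sign of $\mu(\rho)$ and fixes the other square roots. Distinct products transform by distinct characters, which proves (a).

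For (b), take a shortest nontrivial relation and normalize one term to be $1$. Since $\mathbb K$ is closed under differentiation, differentiating gives a shorter relation, which must be trivial. Every term is therefore constant, so $X^\lambda\in\mathbb K$ for some $\lambda\ne0$. By (a), and since $\mu(0)=p$, the exponent is a nonconstant algebraic function. It has a pole on its compact Riemann surface. There $X^\lambda$ has an essential singularity, which is impossible for an algebraic function. ∎

**Lemma 2 (Isolation).** *Let $F$ be a rational function over $\mathbb K$, regular at the origin, that vanishes identically under the substitution $x_d=X^{\lambda_d}$. Let $\omega$ be an additive real function on the group generated by the symbols, with all $\omega(\lambda_d)\ge0$. Then $F$ still vanishes when the variables with $\omega(\lambda_d)>0$ are set to zero instead.*

**Proof:** Write $F$ with a denominator having nonzero constant term. Under either substitution this denominator is nonzero for large $p$, since its other terms decay exponentially. By Lemma 1(b), the terms of the numerator with each given value of $\omega$ sum to zero. The terms with value zero are exactly those that survive. ∎

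Taking $\omega(\lambda)=|\lambda|:=\sum_\rho\lambda_\rho$ shows that equal functions have equal values at the origin. Together with (6), this gives the following rule for two chains, the second marked by primes.

**Peeling rule.** *If $W_{i-1}=W'_{i-1}$, then $\ell_{i-1}=\ell'_{i-1}$. If their $i$th segments also have the same $Y_i$ and $x_i$, then $W_i=W_i'$.*

**Lemma 3 (cf. [17]).** *Let $F(\vartheta,w)$ be real analytic, possibly complex valued, on $U\times I$, with $U\subset\mathbb R^m$ open. Let $J>m$. For almost every $(w_1,\dots,w_J)$, every $\vartheta$ with $F(\vartheta,w_j)=0$ for all $j$ satisfies $F(\vartheta,\cdot)\equiv0$.*

**Proof:** Replace $F$ by $|F|^2$. If $F(\vartheta,\cdot)\not\equiv0$ vanishes at each $w_j$, there are orders $n_j$ with $\partial_w^{n_j}F=0\ne\partial_w^{n_j+1}F$ at $(\vartheta,w_j)$. For fixed orders, the implicit function theorem shows that such tuples $(\vartheta,w_1,\dots,w_J)$ form an $m$-dimensional manifold. Its projection to $I^J$ is null, and there are countably many choices of orders. ∎

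### 2. Proof of Theorem 1

Label each pipe by its friction rate. The *star* of a non-reservoir node consists of its leak size and the pairs $(\rho_e,y_e)$ of its pipes. By Lemma 1(a), a sum $\gamma+\sum Y_e$ over distinct positive rates determines $\gamma$ and these pairs.

We claim that each simple path of pipes from $o$ in the first network has a matching simple path from the sensor in the second. Matching means that the pipe parameters, leaks, stars and any terminal reservoir agree. We use induction on the number of pipes.

For the empty path, the values of $1/H$ at the origin agree. Hence the sensor stars agree.

Suppose a matched path is extended to a simple path by a pipe $e$. Since the final stars agree, the second network has a pipe $e'$ there with the same $\rho$ and $y$. The pipe $e$ meets no earlier node of the path. The earlier stars agree, so neither does $e'$. Thus both extended paths are simple.

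Apply Lemma 2 to $H-H'$, with $\omega$ summing the coordinates of all rates not on these paths. By Assumption 1, this sets exactly the variables off the paths to zero. The two chain responses are therefore equal.

We may suppose $\tau_e\le\tau_{e'}$, the other case being symmetric. Insert vertices so that $e$ and $e'$ have the same vertex positions up to distance $\tau_e$. The peeling rule shows that the loads $\ell_i$ agree at all these positions, so the interior leaks agree.

At the end of $e$, the load is either infinite or a combination of $1$ and admittances with rates different from $\rho_e$. At an interior point of $e'$, it would be $\gamma+Y_e$. Lemma 1(a) therefore forces $\tau_{e'}=\tau_e$. Equality of the final loads then identifies the final stars, or shows that both ends are reservoirs. This proves the claim.

Every pipe lies on such a path, and the claim also holds with the networks exchanged. Finally, a node is determined by its incident labels and by whether it is the sensor. Indeed, two nodes with the same labels must be the only two nodes of the network. The path correspondences thus define a single isomorphism. ∎

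### 3. Proof of Theorem 2

Let $\nu'$ be a rival with the same response. Each configuration is subdivided at its own leaks. Write $H=N/D$, where

$$D=\det\mathbf A\prod_d(1-x_d^2),$$

and $N$ is defined likewise from the minor that deletes $o$. Define $N',D'$ for the rival.

A determinant is affine in the coefficient of each rank-one term in (5). Hence these are polynomials of degree at most two in each of their own variables. Letting each $x_d$ tend to $0$ or $\infty$ shows that the coefficient of $\prod_{d\in E}x_d^2$ in $D$, for a set $E$ of segments, is

$$
\pm\prod_v\Big(\gamma_v+\sum_{d\ni v}\epsilon_dY_d\Big),\qquad \epsilon_d=\begin{cases}-1,&d\in E,\\ 1,&d\notin E.\end{cases} \tag{7}
$$

The product is over non-reservoir vertices. We call these the *corner coefficients*. At a leak the factor is $\gamma+2Y$, $\gamma$ or $\gamma-2Y$. Since $Y_d\to y_d$ as $p\to\infty$, conditions 1 and 2 make every corner coefficient of $D$ nonzero.

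*Step 1: $N$ and $D$ are coprime.* Suppose a common factor $F$ has positive degree in $x_d$. By (7), $D$ retains its full degree two in $x_d$ when all other variables are zero. Every factor of $D$ therefore retains its degree in $x_d$ under this restriction.

Take a chain ending with segment $d$. On this chain, $F$ is still a common factor of positive degree in $x_d$. The chain response consequently has degree at most one as a rational function of $x_d$.

However, $R_s\ne0$, since either the end is a reservoir or $\ell_s-Y_d$ is one of the nonzero factors in (7). By (6), the chain response is a nonconstant Möbius function of $x_d^2$. Its degree is two, a contradiction.

*Step 2: $D'$ is a scalar multiple of $D$.* Let $\Lambda_0$ be the group generated by the true symbols, and $\Lambda$ the group generated by all symbols. By condition 3, $\mathbb K[\Lambda_0]$ is the Laurent polynomial ring in the true variables. By Lemma 1(b),

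$$ND'=N'D\quad\text{in }\mathbb K[\Lambda].$$

Decompose this identity into cosets of $\Lambda_0$. Coprimality shows that $D$ divides each component of $D'$. Hence $D'=DF$ for some $F\in\mathbb K[\Lambda]$.

Grade this integral domain by $|\lambda|$. The lowest parts of $D$ and $D'$ are nonzero constants. The highest grade in $D$ is exactly $2\sum_e\tau_e$, and that in $D'$ is at most this value. Lowest and highest grades add under multiplication, so $F$ has pure grade zero. Comparing lowest parts gives $F\in\mathbb K\setminus\{0\}$.

In particular, the top corner coefficient of $D'$ is nonzero. Thus $\gamma'-2Y\not\equiv0$ at every rival leak. By condition 1 and (7), all corner coefficients of $D'$ are nonzero.

*Step 3: the variables separate by pipe.* Suppose a rival symbol $\lambda'$ is not a nonnegative rational combination of the true symbols. It then lies outside their rational span or has a negative coordinate in that basis. In either case, there is an additive $\omega$ that is positive on all true symbols and negative on $\lambda'$. A small perturbation makes $\omega$ nonzero on every rival symbol.

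The unique monomial of $D'$ minimizing $\omega$ is

$$\prod_{d:\ \omega(\lambda'_d)<0}(x'_d)^2.$$

Its coefficient is nonzero and its $\omega$-value is negative. All monomials of $D$ have nonnegative $\omega$-value, contradicting Step 2.

Every rival symbol is therefore a nonnegative combination of true symbols. On each pipe, the rival symbols and the true symbols have the same sum. Independence now shows that a rival symbol involves only true symbols from its own pipe.

*Step 4: peeling.* Fix a simple path of pipes from $o$. Set $\omega=0$ on its true symbols and $\omega=1$ on the other true symbols. By Step 3, $\omega$ vanishes on the rival segments of the path and is positive on all other rival segments.

Lemma 2 shows that the two chain responses agree. Insert vertices at the leaks of both configurations and apply the peeling rule. The configurations agree along the path. These paths cover the network, so $\nu'=\nu$. ∎

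### 4. Proof of Theorem 3

*Step 1: injectivity.* Classify states by the pipes or nodes containing their leaks and by the order of the leaks along each pipe. There are finitely many types. For each pair of types, $H_\psi(\mathrm iw)-H_{\psi'}(\mathrm iw)$ is analytic in $w$ and at most $2P$ parameters.

By Lemma 3, for almost every frequency vector, equal sampled responses imply equal responses on the band. Theorem 1 then gives an isomorphism. It fixes each pipe, because the ordering of the friction rates is constant on $\Theta$. It also fixes $o$, and hence every node. This proves part 1.

*Step 2: limits of difference quotients.* Suppose (2) fails. There are distinct $\psi_n\in\mathcal K$ and $\psi'_n=(\theta'_n,\nu'_n)\in\mathcal S_k$ with

$$
\|\mathbf h(\psi'_n)-\mathbf h(\psi_n)\|=o(\operatorname{dist}(\psi'_n,\psi_n)). \tag{8}
$$

We pass to subsequences as needed. By compactness, continuity and injectivity, both sequences converge to one state $\psi\in\mathcal K$. Let its leaks be at $\phi_1,\dots,\phi_r$, and let $u$ be its head. The $r$ leaks of $\psi_n$ converge to these one by one.

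We may assume that $\nu'_n$ has a constant number of leaks and that each location converges. Those tending to $\phi_j$ form *cluster $j$*. The others tend to points $\xi_i$, and their total size $m_{i,n}$ near $\xi_i$ tends to zero.

Form $\tilde\psi_n=(\theta'_n,\tilde\nu_n)$ by deleting the latter leaks and merging each cluster at its centroid. For a cluster with sizes $\gamma_a$ and positions $t_a$, put

$$
g_{j,n}=\sum_{a<b}\gamma_a\gamma_b|t_a-t_b|,\qquad \gamma_{\rm tot}=\sum_a\gamma_a .
$$

Let $G$ and $\tilde G$ be the cumulative size functions of the cluster and of its merged leak along the pipe. Their totals and centroids agree, and $\tilde G^2=\gamma_{\rm tot}\tilde G$. Consequently,

$$
\int(G-\tilde G)\,dt=0,\qquad \int(\tilde G^2-G^2)\,dt=\int G(\gamma_{\rm tot}-G)\,dt=g_{j,n}. \tag{9}
$$

Also, by the triangle inequality,

$$
\int|G-\tilde G|\,dt=\sum_a\gamma_a|t_a-t_{\rm centroid}|\le\frac{2g_{j,n}}{\gamma_{\rm tot}}. \tag{10}
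$$

Fix a frequency, and let $u_n,\tilde u_n$ be the heads for $\psi'_n,\tilde\psi_n$. Both converge uniformly to $u$. By (1), their derivatives also converge at a fixed leak-free point just before $\phi_j$. Across a leak, the derivative of the head jumps by $\zeta\gamma$ times the head. Integrating from that fixed point gives, uniformly on the shrinking interval spanned by the cluster,

$$
\begin{aligned}
u_n'&=u'(\phi_j-)+\zeta u(\phi_j)G+o(1),\\
\tilde u_n'&=u'(\phi_j-)+\zeta u(\phi_j)\tilde G+o(1).
\end{aligned}
$$

By integration by parts and (9)–(10), this cluster contributes to (4) the amount

$$
-\int(G-\tilde G)(u_n\tilde u_n)'\,dt=g_{j,n}\,\zeta\,u(\phi_j)^2+o(g_{j,n}).
$$

This also proves (3). The deleted leaks near $\xi_i$ contribute $m_{i,n}u(\xi_i)^2+o(m_{i,n})$.

Let $\mathbf b_n$ be the difference between the parameter vectors of $\tilde\psi_n$ and $\psi_n$. These vectors consist of $\theta$, the $r$ sizes and the $r$ locations. Put

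$$\varepsilon_n=\|\mathbf b_n\|+\sum_jg_{j,n}+\sum_im_{i,n}.$$

By (10), $\operatorname{dist}(\psi'_n,\psi_n)=O(\varepsilon_n)$. After division by $\varepsilon_n$, the coefficients converge along a subsequence to $(\mathbf b,g_j,m_i)\ne0$. Since $H$ is smooth in the parameter vector,

$$
\frac{H_{\psi'_n}-H_{\psi_n}}{\varepsilon_n}\longrightarrow
\Phi:=\nabla H\cdot\mathbf b-\sum_jg_j\zeta_j u(\phi_j)^2-\sum_im_iu(\xi_i)^2, \tag{11}
$$

where $\zeta_j$ belongs to the pipe containing $\phi_j$. By (8), $\Phi(\mathrm iw_j)=0$ at all $J$ frequencies.

*Step 3: from samples to the band.* The functions (11) belong to finitely many analytic families. The state and $\mathbf b$ account for $2(n_\theta+2r)$ parameters. A nonzero $g_j$ requires an extra leak in cluster $j$, and each pair $(\xi_i,m_i)$ also requires an extra leak. These account for at most $2(k-r)$ further parameters.

The total is at most $2P$. Discarding another null set of frequency vectors, independently of $\mathcal K$, Lemma 3 gives $\Phi\equiv0$.

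*Step 4: $\Phi$ cannot vanish identically.* Insert the $\xi_i$ as vertices of size zero. By (4), $\Phi$ is the derivative $\dot H$ in a direction with real $\dot t_d,\dot y_e,\dot\rho_e$, and with

$$
\dot\gamma_{\phi_j}=a_j+g_j\zeta_j,\qquad \dot\gamma_{\xi_i}=m_i,
$$

where $a_j$ is the size component of $\mathbf b$. At other vertices $\dot\gamma=0$.

Fix a simple path of pipes from $o$. The position of an interior vertex of size zero does not affect $H$. We may therefore assume that $\dot t_d=0$ for each path segment ending at an interior point $\xi_i$, transferring its variation to the next segment.

Each $\dot x_d$ is $x_d$ times an element of $\mathbb K$. Thus $\dot H$ is rational over $\mathbb K$ and regular at the origin, and differentiation commutes with setting variables to zero. Lemma 2, with $\omega$ summing the coordinates of the rates off the path, gives $\dot W_0=0$.

Suppose inductively that $\dot W_{i-1}=0$. Its value at the origin gives

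$$
0=\dot\ell_{i-1}=\dot\gamma_{v_{i-1}}+\sum_fY_f\left(\frac{\dot y_f}{y_f}-\frac{\dot\rho_f}{2(p+\rho_f)}\right).
$$

The rates in this sum are distinct. By Lemma 1(a), $\dot\gamma_{v_{i-1}}=0$ and every $\dot y_f=\dot\rho_f=0$.

By (6), $R_ix_i^2$ then has zero derivative. If $v_i$ is a reservoir, this gives $\dot t_i=0$. Otherwise, writing $Y,\zeta,y,\rho$ for the quantities on segment $i$, it gives

$$
\dot W_i=\dot t_i\,\zeta\,(W_i^2-Y^2),\qquad\text{and hence}\qquad \dot\ell_i=\dot t_i\,\zeta\,(\ell_i^2-Y^2). \tag{12}
$$

There are three cases.

- *The vertex is a true leak.* Then $\ell_i=Y+\gamma$ and $\dot\ell_i\in\mathbb R(p)$. The right side of the second equation in (12) contains the irrational term $2\gamma\dot t_i\zeta Y$. Hence $\dot t_i=0$.

- *The vertex is one of the inserted interior points.* Then $\dot t_i=0$ by our convention.

- *The vertex is a node.* Then $\ell_i=\sum_fY_f$, and $\dot\gamma_{v_i}$ is a real constant. By Lemma 1(a), the rational parts of the second equation in (12) agree:
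$$
\dot\gamma_{v_i}=\dot t_i\left[\frac{p+\rho}{y}\sum_f\frac{y_f^2\,p}{p+\rho_f}-yp\right].
$$
The bracket has a pole at each $-\rho_f$, and equals $-yp$ if the sum is empty. It is nonconstant, so $\dot t_i=0$.

In every case $\dot W_i=0$, and the induction continues. The last step also gives $\dot\ell_s=0$ unless the path ends at a reservoir.

All variations therefore vanish along the path. In particular, $a_j+g_j\zeta_j\equiv0$ forces $a_j=g_j=0$. Since the paths cover the network, $(\mathbf b,g_j,m_i)=0$. This contradiction proves part 2. ∎

### 5. Proofs of Theorem 4 and Proposition 1

The distribution of $T(\psi)$ gives $\mathbb P[\psi\in\mathcal C]=1-\eta$. On this event $\hat r\le r$.

Let $b_\beta$ be the $(1-\beta)$-quantile of $\|\mathbf S\|$ when $\mathbf C=\mathbf I$. For general $\mathbf C$, we have $\|\mathbf S\|\le\sigma^2b_\beta$ with probability at least $1-\beta$. By the triangle inequality in the norm defined by $\mathbf S^{-1}$, with probability at least $1-\eta-\beta$ we have $\psi\in\mathcal C$ and

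$$
\|\mathbf h(\psi')-\mathbf h(\psi)\|\le2\sigma\sqrt{\alpha b_\beta}\qquad\text{for all }\psi'\in\mathcal C. \tag{13}
$$

We work on this event.

For part 1, apply (2) with $\mathcal K=\Theta\times\{0\}$. The distance from $\psi$ to any leak-free state is at least its total leak size. Thus (13) excludes all leak-free states once this size exceeds $2\sigma\sqrt{\alpha b_\beta}/c$.

For part 2, the case $r=0$ is immediate. Otherwise, injectivity and compactness place $\mathbf h(\psi)$ at positive distance from $\mathbf h(\mathcal S_{r-1})$. For small $\sigma$, (13) excludes $\mathcal S_{r-1}$.

Part 3 follows from (13) and (2) with $\mathcal K=\{\psi\}$.

For part 4, let $\mathcal K$ be a small closed ball about $\psi_*$ in $\mathcal S_{r_*}$. Its members have exactly $r_*$ leaks, none at a node, so (2) applies. For $\psi$ near $\psi_*$, injectivity and compactness keep $\mathbf h(\psi)$ a fixed distance from $\mathbf h(\mathcal S_{r_*}\setminus\mathcal K)$. As the state space is bounded, for some $c'>0$,

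$$\|\mathbf h(\psi)-\mathbf h(\psi')\|\ge c'\operatorname{dist}(\psi,\psi')\qquad\text{for all }\psi'\in\mathcal S_{r_*}.$$

Combining this with (13) completes the proof of Theorem 4.

For Proposition 1, the secondary data have the same law under both hypotheses. If the primary means are a distance $\delta$ apart, the smallest sum of error probabilities is $2Q(\delta/(\sqrt2\sigma))$, where $Q$ is the standard normal tail. This tends to one when $\delta=o(\sigma)$.

By smoothness and (3), $\delta$ is bounded by a constant times the leak size, the displacement or the separation, respectively. In the linearized model, $u_0^2$ is smooth along the pipe. Preserving the total size and centroid cancels its first two Taylor terms, so a split gives $\delta=O(\Delta^2)$. ∎
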